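\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathds 1}
\newcommand{\op}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Optimal Liquidation with Signals:\\ a Short Proof for General Propagators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

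\begin{abstract}
We give a short, self-contained proof of the theorem of Abi Jaber and Neuman on optimal liquidation with a progressively measurable signal, positive temporary impact, and a nonnegative definite, possibly singular Volterra propagator. Under their assumptions we obtain existence and uniqueness of the optimal strategy, its feedback form, and the value process at every time, after correcting a misprint in the constant term of that process. We check directly that the feedback kernel gives a triangular factorization of the cost operator. The theorem then follows by completing a square. The proof uses no Riccati equation, backward stochastic differential equation, first-order condition or resolvent theory.
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2010):] 93E20, 91G80, 47A68
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] optimal liquidation, propagator models, predictive signals, triangular factorization
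\end{description}

\section{Introduction}

A trade moves the price against the trader, and the displacement fades only gradually. Propagator models describe this by a kernel $G(t,s)$, the effect at time $t$ of a unit sold at time $s$ \cite{BGPW}. A trader who unwinds a position must weigh this transient impact against instantaneous costs \cite{AC}, inventory risk, and her forecasts of the price. For a general kernel the problem is not Markovian, because the whole trading history enters the execution price.

Gatheral, Schied and Slynko \cite{GSS} studied convolution kernels without a signal. Signals were treated in \cite{LN} and, for exponential kernels with temporary impact, in \cite{NV}. The general case is due to Abi Jaber and Neuman \cite[Theorem 4.4]{AN}, who found both the optimal feedback and the value process. Their proof, in Sections 6--11 of \cite{AN}, derives an operator Riccati equation and an $L^2$-valued backward stochastic differential equation (BSDE), differentiates the candidate value process, and shows that a local martingale is a martingale.

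A more direct route to the strategy was found by Abi Jaber, Neuman and Vo\ss\ \cite{ANV} and extended to several assets in \cite{ANT}. There one proves concavity, derives a first-order condition, reduces this stochastic Fredholm equation to a Volterra equation by conditioning, and solves the latter by resolvent theory. The main theorems of these papers give the strategy in the class of square-integrable controls. They do not include the formula for the value process.

The purpose of this paper is to prove the whole theorem by one computation. We assume positive temporary impact $\lambda$, a price with square-integrable supremum, a bounded initial distortion, and a nonnegative definite kernel whose rows and columns are bounded in $L^2$. All of these hold in the model of \cite{AN}. One misprint in the definition of the value process has to be corrected, since the formula is false as printed; see Remark \ref{rem-chi}.

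The idea is as follows. Let $\op D$ be the operator of the quadratic cost and let $\op B$ be the Volterra operator in the feedback law. The formula for $\op B$ says precisely that
\[
2\lambda(\id-\op B)=(\id-\op L)^*\op D
\]
for an explicit Volterra operator $\op L$. Hence $(\id-\op B)(\id-\op L)$ is both triangular and self-adjoint, which forces it to be the identity. This solves the feedback equation. It also turns the cost on every interval $[t,T]$ into an integral of squares of adapted quantities. Optimality, uniqueness and the value process can then be read off together.

Triangular factorization is a classical tool. The theory is due to Gohberg and Krein \cite[Chapter IV]{GK}. The construction of the factors from truncated Fredholm equations belongs to that theory (see also \cite{Kai}), as does the use of the fact that a self-adjoint Volterra operator vanishes. Milman and Schumitzky \cite{MS} applied factorization to linear-quadratic control, and truncated Fredholm equations give causal feedbacks for deterministic Volterra problems in \cite{PY,HLY}. The closest work in method is that of Smerlak \cite{Sme}, who solves a stationary trading problem by Wiener--Hopf factorization, completion of the square and conditioning. His Appendix C treats finite windows, quoting the triangular factorization for continuous kernels. Our contribution is to recognize the factor in the formulas of \cite{AN}, to verify this in a few lines that also cover singular kernels, and to deduce the feedback law and the conditional value process. Besides elementary Hilbert space theory and Fubini's theorem, we use only Doob's regularization theorem and $L^2$ inequality, and the Fredholm alternative.

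\paragraph{Organization of the paper.} Sections \ref{sec-model} and \ref{sec-trans} recall the model and the state variables of \cite{AN}. The results are stated in Section \ref{sec-results}. Section \ref{sec-deriv} contains the factorization and the proof of Theorem \ref{thm-main}. We solve the feedback equation in Section \ref{sec-prop} and prove two routine lemmas in Section \ref{sec-lemmas}.

\section{Model setup and problem formulation}\label{sec-model}

Let $T>0$ and let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfy the usual conditions. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and
\[
\A:=\Big\{u \text{ progressively measurable}:\ \E\big[\sup_{t\le T}u_t^2\big]<\infty\Big\}.
\]
A \emph{Volterra kernel} is a Borel function $N\in L^2([0,T]^2,\R)$ with $N(t,s)=0$ for $s\ge t$.

\begin{definition}
A Volterra kernel $G$ belongs to $\mathcal G$ if
\begin{equation}\label{G-bound}
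\sup_{t\le T}\int_0^T G(t,s)^2ds+\sup_{s\le T}\int_0^T G(t,s)^2dt<\infty
\end{equation}
and $\int_0^T\!\int_0^T G(t,s)f(t)f(s)\,ds\,dt\ge0$ for all $f\in L^2([0,T],\R)$.
\end{definition}

Throughout the paper we fix $q\in\R$ and assume that
\begin{equation}\label{ass}
\lambda>0,\quad \phi,\varrho\ge0,\quad G\in\mathcal G,\quad P\in\A,\quad h_0:[0,T]\to\R\text{ is bounded and Borel}.
\end{equation}
Here $P$ is the unaffected price. A selling rate $u\in\A$ produces the inventory and the price distortion
\[
Q^u_t:=q-\int_0^tu_s\,ds,\qquad Z^u_t:=h_0(t)+\int_0^tG(t,s)u_s\,ds.
\]
A strategy is \emph{optimal} if it maximizes over $\A$ the functional
\begin{equation}\label{J}
J(u):=\E\Big[\int_0^T\big((P_t-Z^u_t)u_t-\lambda u_t^2-\phi(Q^u_t)^2\big)dt+P_TQ^u_T-\varrho(Q^u_T)^2\Big].
\end{equation}

\begin{remark}
The model of \cite{AN} satisfies \eqref{ass}. There $h_0$ is continuous, and it is assumed that $\E[\sup_{t\le r\le T}(\E_t[P_r])^2]<\infty$, which gives $P\in\A$ on taking $r=t$. In addition $G$ is nonnegative and $t\mapsto G(t,\cdot)$ is continuous in $L^2$. We do not use these last two conditions.
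\end{remark}

\section{Transformation of the performance functional}\label{sec-trans}

Following \cite{AN}, set $\tilde h_0:=h_0-2\varrho q$, $\tilde G(t,s):=G(t,s)+2\varrho\one_{\{s<t\}}$ and
\begin{equation}\label{Y}
Y^u_t:=Z^u_t-2\varrho Q^u_t=\tilde h_0(t)+\int_0^t\tilde G(t,s)u_s\,ds.
\end{equation}
Since $(Q^u_T)^2=q^2-2\int_0^TQ^u_su_s\,ds$, we have $J(u)=\E[J_0(u)]$, where
\begin{equation}\label{Jt}
J_t(u):=\E_t\Big[\int_t^T\big((P_s-Y^u_s)u_s-\lambda u_s^2-\phi(Q^u_s)^2\big)ds+P_TQ^u_T\Big]-\varrho q^2.
\end{equation}
Write $\one_t(s):=\one_{\{s\ge t\}}$. The trades made before $t$ affect the future through the state
\begin{equation}\label{g}
g^u_t:=(y^u_t,\,Q^u_t\one_t)^\top,\qquad y^u_t(s):=\one_t(s)\Big(\tilde h_0(s)+\int_0^t\tilde G(s,r)u_r\,dr\Big).
\end{equation}
We also put $K_t:=(\tilde G(\cdot,t),-\one_t)^\top$ and
\[
\A_t(u):=\{u'\in\A:\ u'=u\ \ ds\otimes d\mathbb P\text{-a.e.\ on }[0,t]\times\Omega\}.
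\]

\section{Main results}\label{sec-results}

\subsection{Function spaces and integral operators}

Let $H:=L^2([0,T],\R)$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of both $H$ and $H^2$. Let $\Pi_t$ be multiplication by $\one_t$, and let $H_t:=\Pi_tH$ be the space of functions that vanish before $t$.

A square-integrable kernel $N$ induces the compact operator $(\op Nf)(t)=\int_0^TN(t,s)f(s)\,ds$, which determines $N$ almost everywhere. Operators with Volterra kernels are closed under sums and products, and they map each $H_t$ into itself. If $N$ is a Volterra kernel with square-integrable rows $N(t,\cdot)$, and $u$ is progressively measurable with paths in $H$, then $\op Nu$ is defined at every $t$ and is progressively measurable, by Fubini's theorem.

\subsection{The operators of the solution}

Let $\op{\tilde G}_t$ and $\op 1_t$ have the kernels $\tilde G(s,r)\one_t(r)$ and $\one_{\{s\ge r\}}\one_t(r)$. As in \cite{AN}, define
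\begin{align}
\op D_t&:=2\lambda\,\id+\op{\tilde G}_t+\op{\tilde G}_t^*+2\phi\,\op 1_t^*\op 1_t,\label{D}\\
\op\Gamma_t^{-1}&:=\begin{pmatrix}\op D_t^{-1}&-2\phi\,\op D_t^{-1}\op 1_t^*\\ -2\phi\,\op 1_t\op D_t^{-1}&-2\phi\,\id+4\phi^2\,\op 1_t\op D_t^{-1}\op 1_t^*\end{pmatrix}.\label{Gamma}
\end{align}
We will also need
\begin{equation}\label{k}
k(t,s):=\tilde G(t,s)+2\phi(T-t)\one_{\{s<t\}},\qquad k_t:=k(\cdot,t)\in H_t,\qquad \ell_t:=\op D_t^{-1}k_t.
\end{equation}
The next lemma, proved in Section \ref{sec-lemmas}, shows that these definitions make sense.

\begin{lemma}\label{lem-D}
For every $t\le T$,
\begin{equation}\label{Dk}
\op D_t=2\lambda\,\id+\Pi_t(\op k+\op k^*)\Pi_t\ \ge\ 2\lambda\,\id.
\end{equation}
In particular $\op D_t$ is self-adjoint and invertible, and it commutes with $\Pi_t$. The map $t\mapsto\ell_t\in H$ is bounded and Borel, and $\ell_t\in H_t$. There is a Volterra kernel $L$ with square-integrable rows such that $L(\cdot,t)=\ell_t$ for a.e.\ $t$.
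\end{lemma}

\subsection{The processes of the solution}

The path $p:=P_\cdot-P_T$ is a square-integrable $H$-valued random variable. We take c\`adl\`ag versions of the martingales
\[
M_t:=\E_t[P_T],\qquad m_t:=\E_t[p].
\]
To construct $m$, choose an orthonormal basis $(f_n)$ of $H$ and c\`adl\`ag versions $m^n$ of $\E_t[\ip p{f_n}]$. Doob's inequality gives $\sum_n\E[\sup_t(m^n_t)^2]\le4\E\|p\|^2$. So $m=\sum_nm^nf_n$ converges uniformly in $t$, almost surely, and $\E[\sup_t\|m_t\|^2]<\infty$.

With $e_1=(1,0)^\top$, define
\begin{align}
\Theta_t&:=-\op\Gamma_t^{-1}(\one_tm_te_1),\qquad \beta_t:=P_t-M_t+\ip{\Theta_t}{K_t},\label{beta}\\
\chi_t&:=-2\varrho q^2+\frac1{2\lambda}\E_t\Big[\int_t^T\beta_s^2\,ds\Big],\label{chi}\\
V^u_t&:=\tfrac12\Big(\ip{g^u_t}{\op\Gamma_t^{-1}g^u_t}+2\ip{\Theta_t}{g^u_t}+2M_tQ^u_t+\chi_t\Big).\label{V}
\end{align}

\subsection{Solution to the liquidation problem}

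The following is Theorem 4.4 of \cite{AN}, with $\chi$ corrected as explained in Remark \ref{rem-chi}.

\begin{theorem}\label{thm-main}
Assume \eqref{ass}. There is an optimal strategy $u^*\in\A$, unique up to $dt\otimes d\mathbb P$-null sets. Almost surely it satisfies, for all $t\le T$,
\begin{equation}\label{feedback}
u^*_t=\frac1{2\lambda}\Big(\E_t[P_t-P_T]-Y^{u^*}_t+\ip{\Theta_t}{K_t}+\ip{\op\Gamma_t^{-1}K_t}{g^{u^*}_t}\Big).
\end{equation}
The process $V^{u^*}$ in \eqref{V} is the optimal value process: for every $t\le T$,
\begin{equation}\label{value}
V^{u^*}_t=J_t(u^*)=\esssup_{u\in\A_t(u^*)}J_t(u)\qquad\mathbb P\text{-a.s.}
\end{equation}
\end{theorem}

Theorem \ref{thm-main} is proved in Section \ref{sec-deriv}. As observed in \cite{AN}, inserting \eqref{Y} and \eqref{g} into \eqref{feedback} and applying Fubini's theorem turns it into the equivalent equation
\begin{equation}\label{volterra}
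u^*_t=a_t+\int_0^tB(t,s)u^*_s\,ds,\qquad t\le T,
\end{equation}
where
\begin{equation}\label{aB}
\begin{aligned}
a_t&:=\frac1{2\lambda}\Big(\beta_t-\tilde h_0(t)+\ip{\op\Gamma_t^{-1}K_t}{\one_t(\tilde h_0,q)^\top}\Big),\\
B(t,s)&:=\frac{\one_{\{s<t\}}}{2\lambda}\Big(\ip{\op\Gamma_t^{-1}K_t}{\one_t(\tilde G(\cdot,s),-1)^\top}-\tilde G(t,s)\Big).
\end{aligned}
\end{equation}
The next result contains Proposition 4.5 of \cite{AN} and identifies the inverse that appears there. Its proof is in Section \ref{sec-prop}.

\begin{proposition}\label{prop-explicit}
Assume \eqref{ass}. Equation \eqref{volterra} has a solution $u^*\in\A$. Almost surely, as elements of $H$,
\[
u^*=(\id-\op B)^{-1}a=a-\op La.
\]
\end{proposition}

\begin{remark}\label{rem-chi}
The displayed definition of $\chi$ in \cite[Section 4.3]{AN} has $P_s-P_T$ where \eqref{beta}--\eqref{chi} have $P_s-M_s$. This is a misprint. The driver of the BSDE for $\chi$ stated just below it, which is what the proof in \cite{AN} uses, contains $P_s-M_s$. The printed expression exceeds \eqref{chi} by $\frac1{2\lambda}\E_t[\int_t^T(P_T-M_s)^2ds]$ and gives a wrong value. For example, if $P$ is a Brownian motion, $q=0$ and $h_0=0$, then $u^*=0$ and the value is $0$, whereas the printed expression gives $T^2/(8\lambda)$ at time $0$.
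\end{remark}

\begin{remark}
If $h_0$ is only square integrable, the results and proofs remain valid for the larger class of progressively measurable controls with $\E\|u\|^2<\infty$. Boundedness of $h_0$ is needed only to place $u^*$ in $\A$. It cannot be dropped for that purpose, since $u^*=-h_0/(2\lambda)$ when $G$, $P$, $\phi$ and $\varrho$ vanish.
\end{remark}

\section{Derivation of the solution}\label{sec-deriv}

\subsection{Scalar form of the coefficients}

Write $\op D:=\op D_0$ and $c(t):=\tilde h_0(t)-2\phi q(T-t)$. Define $\op U:=\id-\op L^*$, that is,
\[
(\op Uf)(t)=f(t)-\ip{\ell_t}f.
\]
Since $\ell_s\in H_t$ for $s\ge t$, we have
\begin{equation}\label{anti}
\Pi_t\op U=\Pi_t\op U\Pi_t.
\end{equation}
The two components of the state $g^u_t$ combine into
\begin{equation}\label{z}
z^u_t:=y^u_t-2\phi Q^u_t\,(T-\cdot)\one_t=\Pi_t\big(c+\op k(u-\Pi_tu)\big),
\end{equation}
where the second equality comes from $Q^u_t=q-\int_0^tu_r\,dr$. The next lemma is obtained by multiplying out the matrix \eqref{Gamma}; the details are in Section \ref{sec-lemmas}.

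\begin{lemma}\label{lem-scalar}
For $s,t\le T$ and $u\in\A$,
\begin{align}
\beta_t&=\E_t[(\op Up)(t)],\qquad 2\lambda a_t=\beta_t-(\op Uc)(t),\label{a-sc}\\
2\lambda B(t,s)&=\one_{\{s<t\}}\big(\ip{\ell_t}{k_s}-k(t,s)\big),\label{B-sc}\\
V^u_t&=M_tQ^u_t-\phi(T-t)(Q^u_t)^2-\ip{m_t-\tfrac12z^u_t}{\op D_t^{-1}z^u_t}+\tfrac12\chi_t.\label{V-sc}
\end{align}
Moreover $\beta,a\in\A$, and $B$ is a Volterra kernel with $\sup_t\|B(t,\cdot)\|<\infty$.
\end{lemma}

\subsection{The factorization}

\begin{lemma}\label{lem-fact}
Let $\op W:=\id-\op B$. Then:
\begin{itemize}
\item[\bf(i)] $\op U\op D=2\lambda\op W$.
\item[\bf(ii)] $\op W$ is invertible and $\op W^{-1}=\op U^*=\id-\op L$.
\item[\bf(iii)] For $t\le T$, $f\in H$ and $x\in H_t$,
\[
\ip f{\op D_t^{-1}x}=\frac1{2\lambda}\int_t^T(\op Uf)(s)\,(\op Ux)(s)\,ds.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{Dk}, for $f\in H$ and a.e.\ $t$,
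\begin{equation}\label{Df}
(\op Df)(t)=2\lambda f(t)+\int_0^tk(t,s)f(s)\,ds+\ip{k_t}f.
\end{equation}
Since $\ell_t\in H_t$, the function $\op D\ell_t$ equals $\op D_t\ell_t=k_t$ on $[t,T]$. By \eqref{Df} it equals $\ip{k_s}{\ell_t}$ at a.e.\ $s<t$. Hence
\[
\ip{\ell_t}{\op Df}=\ip{\op D\ell_t}f=\int_0^t\ip{\ell_t}{k_s}f(s)\,ds+\ip{k_t}f.
\]
Subtracting this from \eqref{Df} and using \eqref{B-sc} gives (i).

(ii) By (i), the operator
\[
\tfrac1{2\lambda}\op U\op D\op U^*-\id=\op W\op U^*-\id=\op B\op L-\op B-\op L
\]
is self-adjoint and has a Volterra kernel. A symmetric kernel that vanishes above the diagonal is zero a.e., so $\op W\op U^*=\id$. Thus $\op W=\id-\op B$ is onto. The Fredholm alternative \cite[Theorem 6.6]{Bre} states that the identity minus a compact operator is onto if and only if it is one-to-one. This proves (ii).

(iii) Let $v:=\op D_t^{-1}x\in H_t$, so that $x=\Pi_t\op Dv$ and $\op Wv\in H_t$. By \eqref{anti} and (i), $\Pi_t\op Ux=\Pi_t\op U\op Dv=2\lambda\op Wv$. By (ii),
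\[
\ip fv=\ip{\op Uf}{\op Wv}=\tfrac1{2\lambda}\ip{\op Uf}{\Pi_t\op Ux}.\qedhere
\]
\end{proof}

\subsection{Completing the square}

The verification argument of \cite{AN} ends with the following identity. We obtain it directly from Lemma \ref{lem-fact}.

\begin{proposition}\label{prop-square}
For every $u\in\A$ and $t\le T$,
\begin{equation}\label{square}
J_t(u)=V^u_t-\lambda\,\E_t\Big[\int_t^T\big((\op Wu)(s)-a_s\big)^2ds\Big]\qquad\mathbb P\text{-a.s.}
\end{equation}
\end{proposition}

\begin{proof}
Put $v:=\Pi_tu$ and $z:=z^u_t$. On $[t,T]$ we have $Y^u=y^u_t+\op{\tilde G}_tv$ and $Q^u=Q^u_t-\op 1_tv$. Also $\op 1_t^*\one_t=(T-\cdot)\one_t$. Expanding, and using \eqref{D} and \eqref{z}, we find that the random variable inside the conditional expectation in \eqref{Jt} equals
\begin{equation}\label{payoff}
P_TQ^u_t-\phi(T-t)(Q^u_t)^2+\ip{p-z}v-\tfrac12\ip v{\op D_tv}.
\end{equation}
Let $x:=z+\op D_tv$ and $F(f):=\ip{p-\frac12f}{\op D_t^{-1}f}$. The last two terms of \eqref{payoff} add up to
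\[
\ip{p-\tfrac12(x+z)}{\op D_t^{-1}(x-z)}=F(x)-F(z).
\]
Since $z$ is $\mathcal F_t$-measurable, $\E_t[F(z)]=\ip{m_t-\frac12z}{\op D_t^{-1}z}$. Comparison with \eqref{V-sc} and \eqref{chi} gives
\begin{equation}\label{half}
J_t(u)=V^u_t-\frac1{4\lambda}\E_t\Big[\int_t^T\beta_s^2\,ds\Big]+\E_t[F(x)].
\end{equation}

It remains to compute $\E_t[F(x)]$. The function $u-v$ vanishes on $[t,T]$, so \eqref{Df} gives $\Pi_t\op D(u-v)=\Pi_t\op k(u-v)$. By \eqref{z}, it follows that $x=\Pi_t(c+\op Du)$. By \eqref{anti} and Lemma \ref{lem-fact}(i), $\op Ux$ agrees on $[t,T]$ with
\[
w:=\op Uc+2\lambda\op Wu,
\]
which is progressively measurable. Lemma \ref{lem-fact}(iii) now yields, path by path,
\[
F(x)=\frac1{2\lambda}\int_t^T\big((\op Up)(s)-\tfrac12w_s\big)w_s\,ds.
\]
Both $\op Up$ and $w$ lie in $L^2(ds\otimes d\mathbb P)$. By Fubini's theorem, the tower property and \eqref{a-sc}, we may therefore replace $(\op Up)(s)$ by $\beta_s$ under $\E_t$. This gives
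\[
\E_t[F(x)]=\frac1{4\lambda}\E_t\Big[\int_t^T\big(\beta_s^2-(w_s-\beta_s)^2\big)ds\Big].
\]
Finally $w-\beta=2\lambda(\op Wu-a)$ by \eqref{a-sc}. Substituting into \eqref{half} gives \eqref{square}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $u^*\in\A$ be given by Proposition \ref{prop-explicit}. It satisfies \eqref{volterra}, and hence \eqref{feedback}. Since $\op Wu^*=a$, identity \eqref{square} gives $J_t(u^*)=V^{u^*}_t$. The variable $V^u_t$ depends on $u$ only through its restriction to $[0,t]$. So for $u\in\A_t(u^*)$,
\[
J_t(u^*)-J_t(u)=\lambda\,\E_t\Big[\int_t^T\big(\op W(u-u^*)\big)(s)^2\,ds\Big]\ge0,
\]
which proves \eqref{value}. Taking $t=0$ and expectations gives
\[
J(u^*)-J(u)=\lambda\,\E\|\op W(u-u^*)\|^2\qquad\text{for all }u\in\A.
\]
Thus $u^*$ is optimal. It is the only optimal strategy because $\op W$ is one-to-one.
\end{proof}

\section{Proof of Proposition \ref{prop-explicit}}\label{sec-prop}

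\begin{proof}
The process $\bar u:=a-\op La$ is progressively measurable. By Lemma \ref{lem-fact}(ii), $\bar u=(\id-\op B)^{-1}a$ in $H$, almost surely. Define
\[
u^*_t:=a_t+(\op B\bar u)(t)\qquad\text{for every }t\le T.
\]
Then $u^*$ is progressively measurable and $u^*=\bar u$ in $H$, so \eqref{volterra} holds for every $t$. By the Cauchy--Schwarz inequality,
\[
\sup_t|u^*_t|\le\sup_t|a_t|+\sup_t\|B(t,\cdot)\|\,\|a-\op La\|\le C\sup_t|a_t|
\]
with a deterministic constant $C$. Since $a\in\A$ by Lemma \ref{lem-scalar}, we get $u^*\in\A$.
\end{proof}

\section{Proofs of Lemmas \ref{lem-D} and \ref{lem-scalar}}\label{sec-lemmas}

\begin{proof}[Proof of Lemma \ref{lem-D}]
As $\tilde G$ is a Volterra kernel, $\op{\tilde G}_t=\Pi_t\op{\tilde G}\Pi_t$. The kernel of $\op 1_t^*\op 1_t$ is $(T-s\vee r)\one_t(s)\one_t(r)$. These two facts give the equality in \eqref{Dk}. The inequality follows from
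\[
\ip f{\op D_tf}=2\lambda\|f\|^2+2\ip{\Pi_tf}{\op G\Pi_tf}+2\varrho\Big(\int_t^Tf(s)\,ds\Big)^2+2\phi\|\op 1_tf\|^2.
\]
So $\op D_t^{-1}$ exists, has norm at most $1/(2\lambda)$, and commutes with $\Pi_t$. In particular $\ell_t\in H_t$.

By dominated convergence, the kernel of $\Pi_t(\op k+\op k^*)\Pi_t$ is continuous in $t$ as an element of $L^2([0,T]^2)$. Hence $\op D_t$ and $\op D_t^{-1}$ are continuous in operator norm. The map $t\mapsto k_t$ is bounded by \eqref{G-bound}, and it is Borel by Fubini's theorem and separability of $H$. Therefore $t\mapsto\ell_t$ is bounded and Borel. It defines an element $L$ of $L^2([0,T],H)=L^2([0,T]^2)$. After a change on a null set, $L$ is a Volterra kernel and all its rows are square integrable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-scalar}]
For $g=(f,\kappa\one_t)^\top$ with $f\in H_t$ and $\kappa\in\R$, put
\[
\hat g:=f-2\phi\kappa\,\op 1_t^*\one_t=f-2\phi\kappa\,(T-\cdot)\one_t.
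\]
For two such vectors $g$ and $g'$, definition \eqref{Gamma} gives
\begin{equation}\label{bilinear}
\ip{\op\Gamma_t^{-1}g}{g'}=\ip{\op D_t^{-1}\hat g}{\hat g'}-2\phi(T-t)\kappa\kappa'.
\end{equation}
All vectors in \eqref{beta}, \eqref{V} and \eqref{aB} to which we apply this are of that form. For $s<t$ they are:
\[
\begin{array}{cccccc}
\toprule
g&K_t&\one_tm_te_1&g^u_t&\one_t(\tilde h_0,q)^\top&\one_t(\tilde G(\cdot,s),-1)^\top\\
\midrule
\kappa&-1&0&Q^u_t&q&-1\\
\hat g&k_t&\Pi_tm_t&z^u_t&\Pi_tc&\Pi_tk_s\\
\bottomrule
\end{array}
\]
Recall that $\op D_t^{-1}k_t=\ell_t\in H_t$. From \eqref{bilinear} we obtain
\begin{align*}
\beta_t&=P_t-M_t-\ip{\ell_t}{m_t}=\E_t\big[P_t-P_T-\ip{\ell_t}p\big],\\
2\lambda a_t&=\beta_t-\tilde h_0(t)+\ip{\ell_t}c+2\phi(T-t)q,\\
2\lambda B(t,s)&=\ip{\ell_t}{k_s}-2\phi(T-t)-\tilde G(t,s),\qquad s<t.
\end{align*}
These are \eqref{a-sc} and \eqref{B-sc}. In the same way,
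\[
\ip{g^u_t}{\op\Gamma_t^{-1}g^u_t}=\ip{z^u_t}{\op D_t^{-1}z^u_t}-2\phi(T-t)(Q^u_t)^2,\qquad
\ip{\Theta_t}{g^u_t}=-\ip{m_t}{\op D_t^{-1}z^u_t},
\]
which gives \eqref{V-sc}.

The maps $t\mapsto\ell_t$ and $t\mapsto k_t$ are bounded and Borel. Hence $\beta$ is progressively measurable, with $|\beta_t|\le|P_t|+|M_t|+\|\ell_t\|\,\|m_t\|$, and Doob's inequality gives $\beta\in\A$. The function $\op Uc$ is bounded and Borel, so $a\in\A$. Finally $\ip{\ell_t}{k_s}$ is bounded and Borel in $(t,s)$, so the claim on $B$ follows from \eqref{B-sc} and \eqref{G-bound}.
\end{proof}

\end{document}
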